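\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\lp}{\lesssim_p}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Optimal Model Averaging for Partially Linear Functional Score Models without Conditions on the Oracle Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of weights for averaging kernel fits of partially linear functional score models. Liu, Zhang and Zhang (2021) obtain asymptotic optimality of a Mallows-type criterion under conditions that limit the number of candidates and require the oracle risk to dominate both $n^{1/2}$ and the degrees of freedom of every candidate. We prove an oracle inequality that allows all subsets of the scalar predictors and arbitrarily many bandwidths. The errors may be heteroscedastic and need only two moments, or none in a symmetric scale model. For a jackknife form of the criterion, the inequality gives asymptotic optimality with no condition on the oracle risk, whether or not some candidate is correct. Under a continuity condition, optimality also holds against an oracle who knows the true principal component scores. The original criterion needs one further condition, which we show to be necessary and sufficient for undersmoothed correct candidates of distinct orders of complexity. With the original bandwidth rule and a mean that depends on one score, that criterion is optimal for up to four nested scores and fails for five or more.
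\end{abstract}

\section{Introduction}

Regression on a curve is usually made tractable by reducing the curve to a few numerical features, and functional principal component analysis is the standard way to choose them \cite{rs}. A square integrable random function $X$ with mean $\nu$ can be written as
\[
X=\nu+\sum_{\ell\ge1}\zeta_\ell\psi_\ell ,
\]
where the $\psi_\ell$ are the eigenfunctions of its covariance operator and the functional principal component (FPC) score $\zeta_\ell$ has variance $\lambda_\ell$. Nonlinear regression on these scores was developed in \cite{my,wlz}. The partially linear functional score (PLFS) model combines an unknown function of the scores with a linear effect of scalar predictors. To fit it, one must choose the scalar predictors, the scores and a bandwidth. Liu, Zhang and Zhang (2021) proposed to average candidate fits with weights that minimize a Mallows-type criterion \cite{lzz}. Their main theorem states that the chosen weights asymptotically attain the smallest squared error loss. A journal version has appeared \cite{lzz2}; our comparisons and the labels (C1)--(C12) refer to the preprint.

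This notion of optimality goes back to Li (1987) and Andrews (1991) for selection \cite{li,andrews}, and to Hansen (2007) and Wan et al. (2010) for averaging \cite{hansen,wzz}. For kernel fits, the averaging theorems known to us assume that the oracle risk $\eta_n$, the smallest risk of a fixed average, is large \cite{zw,zwzz,lzz,zll}. In \cite{lzz}, $\eta_n$ must dominate a quantity that grows with the number $M$ of candidates (C6), the rate $n^{1/2}$ (C8), and the degrees of freedom of every candidate (C12). A single good candidate violates these requirements. For example, a correct Lipschitz model in one score, fitted with bandwidth $n^{-1/3}$, gives $\eta_n=O(n^{1/3})$.

More is known for least squares candidates. Zhang (2021) and Peng (2025) allow $M^2=o(\eta_n)$ under four moments \cite{zhang21,peng25}, and Peng et al. (2025) treat large nested families \cite{ply}. Xu and Zhang (2024) show that loss optimality can fail when a true model is included \cite{xz}. For general affine estimators, Peng (2026), improving on Bellec (2018), obtains the minimax excess loss under independent, identically distributed (iid) sub-Gaussian errors of known variance \cite{peng26,bellec}. Its order is $M$ for $M\le n^{1/2}$, and at least $n^{1/2}$ for larger $M$. Hence no bound for general affine families can give optimality when there are many candidates and $\eta_n=o(n^{1/2})$.

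We show that PLFS candidates are not subject to this limit. Kernel smoothing matrices have nonnegative entries, so their variances cannot cancel in an average, and their biases lie close to a space of small dimension. These two facts give an oracle inequality in which $M$ does not appear. Optimality then follows from regularity of the design and conditions on the list of candidates. It covers correct and misspecified candidates, unknown heteroscedasticity and heavy tails. We also show that estimating the scores has an asymptotically negligible cost even when $\eta_n$ is far below $n^{1/2}$. Finally, we find a sharp threshold for the variance estimator of \cite{lzz}, and show that a jackknife criterion has no such threshold.

Several ingredients are borrowed. The jackknife criterion adapts those of \cite{hr,zwz}. For selecting a single bandwidth, optimality of cross-validation is classical \cite{hm}; here the competitor is the best convex combination of all candidates. Bounding a linear noise term by projection on a span is standard in aggregation \cite{tsy}, and conditioning on order statistics comes from permutation tests \cite{hoeff}. Our treatment of estimated scores follows the division into a stochastic term and an index bias used for generated covariates by Mammen et al. \cite{mrs,mrs2}.

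Section 2 describes the estimators and states the optimality results. Section 3 gives the threshold, and Section 4 discusses what remains open. The proofs are in the Appendix.

\section{Methodology}

\subsection{Model and estimator}

We observe responses $Y_i=\mu_i+\eps_i$, scalar predictors, and measurements of curves $X_i$, for $i=1,\dots,n$. The transformed scores are $\xi_{i\ell}=\Phi(\lambda_\ell^{-1/2}\zeta_{i\ell})$, where $\Phi:\mathbb R\to[0,1]$ is given. In the PLFS model, $\mu_i$ is a linear function of scalar predictors plus a function of $(\xi_{i\ell})_{\ell\ge1}$. We do not need this form. We only require $\mu=(\mu_1,\dots,\mu_n)^T$ to be measurable with respect to a $\sigma$-field $\mathcal F_n$ that also contains all predictors, curves and curve measurements. Let $Z=(Z_1,\dots,Z_n)^T$ be the $n\times p$ matrix of the scalar predictors used by the candidates, with $1\le p\le n$.

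Let $\wt X_i$ be the curve recovered from the measurements of $X_i$. Let $\wh\nu$ be the sample mean of the $\wt X_i$, and let $(\wh\lambda_\ell,\wh\psi_\ell)$ be the eigenpairs of their sample covariance operator, with divisor $n$. We use the usual sign convention $\langle\wh\psi_\ell,\psi_\ell\rangle\ge0$. The estimated scores are
\[
\wh\xi_{i\ell}=\Phi\big(\wh\lambda_\ell^{-1/2}\langle\wt X_i-\wh\nu,\wh\psi_\ell\rangle\big).
\]

The list of candidates is deterministic and may depend on $n$. Candidate $m\in\{1,\dots,M\}$ consists of a nonempty set of columns $Z_{(m)}$ of $Z$, a set $S_m$ of $q_m\ge1$ scores, and a bandwidth $h_m\in(0,1]$. Put $\wt q=\max_m q_m$ and
\[
d_m=h_m^{-q_m},
\]
which is the order of the nonparametric degrees of freedom. For a kernel $k$, the matrix $\wh K_m$ has $(i,j)$ entry proportional to $\prod_{\ell\in S_m}k\{(\wh\xi_{i\ell}-\wh\xi_{j\ell})/h_m\}$, and its rows sum to one. Let $\wh\Pi_m$ be the orthogonal projection on the column space of $(I-\wh K_m)Z_{(m)}$. Speckman's estimator \cite{speck} is
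\[
\wh\mu_m=\wh P_mY,\qquad \wh P_m=\wh K_m+\wh\Pi_m(I-\wh K_m).
\]
The same construction with the true scores gives $K_m$, $\Pi_m$, $P_m$ and the infeasible fit $\wt\mu_m=P_mY$.

\subsection{Weight choice criterion}

Let $\mathcal H_n$ be the unit simplex of $\mathbb R^M$. For any objects $x_m$ indexed by the candidates, write $x(\om)=\sum_m\om_mx_m$. The losses with estimated and true scores are
\[
\wh L_n(\om)=\|\wh\mu(\om)-\mu\|^2,\qquad L_n(\om)=\|\wt\mu(\om)-\mu\|^2 ,
\]
and their minima over $\mathcal H_n$ are $\wh L_n^*$ and $L_n^*$. We call random weights $\om$ \emph{optimal for $\wh L_n$} if $\wh L_n(\om)/\wh L_n^*\to1$ in probability, and likewise for $L_n$. The theorems of \cite{lzz} concern $L_n$, while $\wh L_n$ is the loss actually incurred. We treat both.

The weights of \cite{lzz}, which build on \cite{lo,zw}, are
\begin{equation}\label{mallows}
\wh\om\in\arg\min_{\om\in\mathcal H_n}\ \|Y-\wh\mu(\om)\|^2+2\tr\{\wh P(\om)\wh\Omega\}.
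\end{equation}
Here $\wh\Omega=\mathrm{diag}(\wh\epsilon_1^{\,2},\dots,\wh\epsilon_n^{\,2})$, where $\wh\epsilon=Y-\wh\mu_{M^*}$ is the residual of a prespecified candidate $M^*$, taken in \cite{lzz} to be the largest. We write $\wt\om$ for the minimizer when $\wh\Omega$ is replaced by the true conditional covariance matrix $\Omega$.

We also consider a jackknife form. With $\wh D_m$ the diagonal part of $\wh K_m$, let
\begin{equation}\label{jack}
\check\om\in\arg\min_{\om\in\mathcal H_n}\Big\|\sum_m\om_m(I-\wh D_m)^{-1}(Y-\wh\mu_m)\Big\|^2 .
\end{equation}
Whenever we use $\check\om$, the inverses exist with probability tending to one. This is again a convex quadratic program, and its weights are applied to the same fits $\wh\mu_m$.

\subsection{Asymptotic optimality}

We write $\|\cdot\|$ for Euclidean, Hilbert and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the maximum norm, and $\lambda_{\min}$ for the smallest singular value. Let $\mathcal N_{im}(h)$ be the number of $j$ with $|\wh\xi_{i,S_m}-\wh\xi_{j,S_m}|\le h$. We use four conditions.

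\medskip
(A1). The kernel is nonnegative, vanishes outside $[-1,1]$, and is positive on $[-\rho,\rho]$ for some $\rho>0$. For some integer $\alpha\ge1$, its derivative of order $\alpha-1$ exists and is Lipschitz on $\mathbb R$.

(A2). There is a constant $C_0$ such that, with probability tending to one,
\[
\mathcal N_{im}(\rho h_m/3)\ge C_0^{-q_m}n/d_m,\qquad \mathcal N_{im}(3h_m)\le C_0^{q_m}n/d_m\qquad\text{for all }i,m.
\]

(A3). $\|\mu\|^2+\|Z\|^2=O_p(n)$ and $\max_m\lambda_{\min}^{-2}\{(I-\wh K_m)Z_{(m)}\}=O_p(n^{-1})$. We let $z_n\ge1$ be any sequence with $\max_i\|Z_i\|^2=O_p(z_n)$.

(A4). For some constants $0<c_1\le c_2<\infty$, one of the following holds.
\begin{itemize}
\item[(i)] Given $\mathcal F_n$, the $\eps_i$ are independent and centred, with $\E(|\eps_i|\mid\mathcal F_n)\ge c_1$ and $\E(\eps_i^2\mid\mathcal F_n)\le c_2$. In this case put $s_n=1$.
\item[(ii)] $\eps_i=\sigma_ie_i$, where $\sigma_i\in[c_1,c_2]$ is $\mathcal F_n$-measurable. The $e_i$ are independent of $\mathcal F_n$ and iid from a fixed law not concentrated at zero, and $\sum_ie_i/(\sum_ie_i^2)^{1/2}=O_p(1)$. In this case put $s_n^2=n^{-1}\sum_ie_i^2$.
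\end{itemize}

The Epanechnikov kernel satisfies (A1) with $\alpha=1$. Condition (A2) says that each window contains the expected order of observations, and (A3) says that the linear part is identified. They take the place of the conditions on smoothing matrices in \cite{lzz}, and we verify them below from assumptions on the distribution of the data. Condition (A4)(i) asks for two moments instead of at least four. Condition (A4)(ii) holds for every symmetric law, including the Cauchy, since the self-normalized sum then has second moment at most one.

We group the candidates into \emph{cells}. Two candidates are in the same cell $c$ if they have the same score set $S_c$ and the same value $t_c$ of $\lfloor\log(1/h_m)\rfloor$. Put $h_c=e^{-t_c}$ and $d_c=h_c^{-\#S_c}$. Let $J$ be the number of cells, and let $N_0$ be the largest number of distinct bandwidths in a cell. Define
\begin{gather*}
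N=\min\{N_0,\lceil n^{1/(2\alpha+1)}\rceil\},\qquad \Delta_n=pJ^2N+z_n,\qquad
\overline d_n=\sum_cd_c,\qquad \underline d_n=\Big(\sum_cd_c^{-1}\Big)^{-1},\\
R_*=s_n^{-2}\|(I-\wh P_{M^*})\mu\|^2+d_{M^*}+p,\qquad \Gamma_n=\overline d_n(R_*/n)^2 .
\end{gather*}
If the scores are taken from a fixed finite set and $d_m\le n$, then $J=O(\log n)$, $\overline d_n\asymp\max_md_m$ and $\underline d_n\asymp\min_md_m$, however large $M$ is.

\begin{theorem}\label{t1}
Under Conditions (A1)--(A4), there is a constant $C\ge1$ such that the following hold with $\kappa_n=C^{\wt q}$.
\begin{itemize}
\item[(a)] The weights (\ref{mallows}) satisfy
\[
\wh L_n(\wh\om)^{1/2}\le(\wh L_n^*)^{1/2}+O_p(\kappa_n)\,s_n(\Delta_n+\Gamma_n)^{1/2}.
\]
Under (A4)(i) with bounded conditional fourth moments, $\wt\om$ satisfies the same bound without $\Gamma_n$.
\item[(b)] If $\kappa_n^2\overline d_n=o(n)$, the weights (\ref{jack}) satisfy
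\[
\wh L_n(\check\om)^{1/2}\le\{1+o_p(1)\}(\wh L_n^*)^{1/2}+O_p(\kappa_n)\,s_n\Delta_n^{1/2}.
\]
\item[(c)] If $\kappa_n^4\Delta_n=o(\underline d_n)$, then $s_n^2\underline d_n/\wh L_n^*=O_p(\kappa_n^2)$. Consequently $\wt\om$ and $\check\om$ are optimal for $\wh L_n$ under their conditions in (a) and (b), and so is $\wh\om$ if $\kappa_n^2s_n^2\Gamma_n/\wh L_n^*=o_p(1)$.
\end{itemize}
\end{theorem}

For bounded $\wt q$, the factor $\kappa_n$ is constant and $R_*=O_p(n)$. Thus (C6) and (C8) are not needed, and in the counterpart of (C12) the degrees of freedom are multiplied by $(R_*/n)^2$. For $\check\om$, nothing at all is assumed about the oracle loss.

As an example, take one score, an infinitely differentiable kernel and any finite set of bandwidths in $[n^{-1/3},n^{-1/5}]$. Combine these with all nonempty subsets of $p\le n^{1/6}$ bounded predictors. Then $\Delta_n=o(\underline d_n)$, so $\check\om$ is optimal under (A2)--(A4). Here $M$ can be exponentially large while the oracle risk is $o(n^{1/2})$, so none of the bounds reviewed in Section 1 yields this conclusion.

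We use none of the lemmas of \cite{lzz}, and we avoid its Condition (C7), $\lambda_{\min}(K_m)\ge c_K>0$, for a reason. If the kernel is maximal at zero, then $\|K_m\|_F^2\le\tr K_m$, so (C7) forces $\tr K_m\ge c_K^2n$. Conditions (C11) and (C12) require $\tr K_m=o_p(\eta_n)$. Since $\eta_n=O(n)$ there when the variances are bounded, these conditions cannot hold together for such kernels.

We next replace (A2) and (A3) by primitive conditions. Write $W_i=(\mu_i,Z_i^T)^T$.

\medskip
(B1). The integers $p$ and $Q$ are fixed, and $S_m\subset\{1,\dots,Q\}$. The triples $(W_i,X_i,\wt X_i)$ are iid, and the law of $(W_i,X_i)$ does not depend on $n$. Every moment of $\|W_i\|+\|X_i\|+n^{1/2}\|\wt X_i-X_i\|$ is bounded in $n$. The map $\Phi$ is Lipschitz and $\lambda_1>\dots>\lambda_{Q+1}$. The density of $(\xi_{i1},\dots,\xi_{iQ})$ is bounded above and away from zero on $[0,1]^Q$. The matrix $\E\,\mathrm{var}(Z_i\mid\xi_{i1},\dots,\xi_{iQ})$ is positive definite.

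(B2). For some $0<a'<a$, we have $N=O(n^{a'})$, and $n^a\le d_m\le n^{1-a}$ and $h_m\ge n^{a-1/2}$ for all $m$.
\medskip

The bound on $\wt X_i-X_i$ expresses dense observation of the curves. No smoothness of $\mu$ is assumed. The condition on $N$ is automatic if $2\alpha+1>1/a$, and then the number of candidates is unrestricted. For the Epanechnikov kernel, it allows $n^{a'}$ distinct bandwidths.

\begin{theorem}\label{t2}
Assume Conditions (A1), (A4), (B1) and (B2). Then $\check\om$ is optimal for $\wh L_n$. So is $\wh\om$ in each of the following cases.
\begin{itemize}
\item[(a)] Condition (A4)(i) holds, and there are no $\theta$ and $f$ such that $\mu_i=Z_i^T\theta+f(\xi_{i1},\dots,\xi_{iQ})$ almost surely.
\item[(b)] Candidate $M^*$ is correct, with a Lipschitz nonparametric part, and
\begin{equation}\label{bw}
\big(h_{M^*}^2+d_{M^*}/n\big)^2\max_md_m=o\big(\min_md_m\big).
\end{equation}
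\end{itemize}
\end{theorem}

The comparison with true scores needs one more condition. For $v=(\vartheta_\ell,\varphi_\ell)_{\ell\le Q}\in(\mathbb R\times L^2)^Q$, put $\xi^v_{i\ell}=\Phi(\vartheta_\ell+\langle\wt X_i,\varphi_\ell\rangle)$. Let $v_0$ be given by $\varphi_\ell=\lambda_\ell^{-1/2}\psi_\ell$ and $\vartheta_\ell=-\langle\nu,\varphi_\ell\rangle$.

\medskip
(B3). For each $S\subset\{1,\dots,Q\}$, the function $g_S(x)=\E(W_i\mid\xi_{i,S}=x)$ is Lipschitz. Moreover, for all large $n$ and all $v$ in a fixed neighbourhood of $v_0$,
\begin{equation}\label{index}
\big\{\E\|\E(W_i\mid\xi^v_{i,S})-\E(W_i\mid\xi_{i,S})\|^2\big\}^{1/2}\le C\big(\|v-v_0\|+n^{-1/2}\big).
\end{equation}

Conditions of this type are usual for generated covariates \cite{mrs2}. Lemma \ref{lgauss} verifies (\ref{index}) for Gaussian curves and Lipschitz regression functionals.

\begin{theorem}\label{t3}
Under Conditions (A1), (A4) and (B1)--(B3),
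\[
\sup_{\om\in\mathcal H_n}\big|L_n(\om)/\wh L_n(\om)-1\big|=O_p\big(n^{-a/4}\log^{1/2}n\big).
\]
Hence, for $\om=\check\om$, and for $\om=\wh\om$ in either case of Theorem \ref{t2},
\[
L_n(\om)/L_n^*\to1\quad\text{and}\quad\wh L_n(\om)/L_n^*\to1\quad\text{in probability.}
\]
\end{theorem}

The first limit is the conclusion of the main theorem of \cite{lzz}. The second says that the computable estimator matches an oracle who knows both the best weights and the true scores.

\section{Sharpness of the bandwidth condition}

Squared residuals tend to underestimate variances at points of high leverage \cite{mw}. In (\ref{mallows}), this moves too much weight to candidate $M^*$. When that candidate is undersmoothed and has the most degrees of freedom, $\Gamma_n$ has order $d_{M^*}^3/n^2$. The next result shows that this order is exact.

\begin{theorem}\label{t4}
Assume (A1)--(A3) and $k\le k(0)$. Let the errors be independent of $\mathcal F_n$ and iid from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Let $M\ge2$, $p$ and $\wt q$ be fixed, and let $M^*=M$. Suppose that
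\[
z_n=o(d_1),\quad d_m=o(d_{m+1})\ \ (m<M),\quad d_M=o(n),\quad \|(I-\wh P_m)\mu\|^2=o_p(d_m)\ \ (m\le M).
\]
Then $\check\om$ is optimal for $\wh L_n$, whereas $\wh\om$ is optimal for $\wh L_n$ if and only if
\[
d_M^3=o(n^2d_1).
\]
If the true-score smoothers also satisfy these assumptions, the same statements hold for $L_n$.
\end{theorem}

The threshold is reached by the kernel and bandwidth rule used in the simulations of \cite{lzz}.

\begin{corollary}\label{cor}
Assume (B1) with $Q\ge2$, Gaussian curves, $\wt X_i=X_i$, and $\Phi$ the standard normal distribution function. Let $Z_i$ be independent of $X_i$, let $\mu_i=Z_i^T\theta+f(\xi_{i1})$ with $f$ Lipschitz, and let the errors be as in Theorem \ref{t4}. Use the Epanechnikov kernel, $M^*=Q$, and the candidates
\[
Z_{(m)}=Z,\qquad S_m=\{1,\dots,m\},\qquad h_m=n^{-1/(1+m)},\qquad m=1,\dots,Q.
\]
For each of $\wh L_n$ and $L_n$, the weights $\wh\om$ are optimal if and only if $Q\le4$, and the weights $\check\om$ are optimal for every $Q$.
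\end{corollary}

\section{Conclusion and discussion}

Optimal averaging of PLFS fits does not require misspecification, a large oracle risk, few candidates or four moments. The Mallows-type criterion with residual variances has a real limitation, given by Theorem \ref{t4}, and the jackknife criterion removes it.

Some questions remain. Theorem \ref{t1} allows $p$ and $\wt q$ to grow, but Theorems \ref{t2} and \ref{t3} keep them fixed. The factor $J^2$ may not be best possible: when the candidates differ mainly in their score sets and the errors are iid sub-Gaussian with known variance, the remainder in \cite{peng26} is smaller than ours. We have shown that the variance part of (\ref{bw}) is necessary, but have not done so for its bias part. Finally, all results concern in-sample loss, and we have made no numerical comparison.

\appendix
\section{Appendix}

Divide $Y$, $\mu$ and $\eps$ by $s_n$. This changes none of the weights and reduces the claims to the case $s_n=1$. It preserves (A3), because $1/s_n=O_p(1)$ by the law of large numbers. Now $\|\eps\|^2/n$ and its inverse are $O_p(1)$. Under (A4)(i), the bound on the inverse follows from Chebyshev's inequality for $\sum_i|\eps_i|$.

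Let $\mathcal G_n=\mathcal F_n$ under (A4)(i). Under (A4)(ii), let $\mathcal G_n$ be generated by $\mathcal F_n$ and the order statistics of the $e_i$. Write $\E_*$ for expectation given $\mathcal G_n$. It suffices to argue on an event in $\mathcal G_n$, of probability arbitrarily close to one, on which (A2) holds and the $O_p$ bounds of (A3) and (A4) hold with fixed constants.

We write $x\lesssim y$ for $x\le C'C^{\wt q}y$. Here $C$ depends only on the constants in (A1) and (A2), while $C'$ may also depend on $c_1,c_2$ and the chosen event. We write $x\lp y$ if $C'$ is replaced by an $O_p(1)$ variable that does not depend on $m$, $c$ or $\om$. In Sections A.1, A.2 and A.5, we drop the hats from $\wh K,\wh D,\wh\Pi,\wh P$. Put
\[
\off(F)=\sum_{i\ne j}F_{ij}\eps_i\eps_j,\qquad \om_c=\sum_{m\in c}\om_m,\qquad V(\om)=\sum_c\om_c^2d_c .
\]

\subsection{Some lemmas}

\begin{lemma}\label{lmom}
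For $\mathcal G_n$-measurable vectors $x$ and square matrices $F$, we have $\E_*(x^T\eps)^2\lesssim\|x\|^2$ and $\E_*\off(F)^2\lesssim\|F\|_F^2$.
\end{lemma}

\begin{proof}
Under (A4)(i), expand the squares and use independence.

Under (A4)(ii), absorb the $\sigma_i$ into $x$ and $F$. Given $\mathcal G_n$, the rescaled $e_i$ are a uniform random permutation of fixed numbers with $\sum e_i^2=n$ and $|\sum e_i|\lesssim n^{1/2}$. Hence $|\sum_ie_i^j|\lesssim n^{j/2}$ for $1\le j\le4$. By inclusion and exclusion, the sum over distinct indices of a monomial of degree $j\le4$ is a fixed linear combination of products of these power sums, each of total degree $j$. It is therefore $O(n^{j/2})$. So a monomial of degree $j$ in $l$ distinct variables has conditional mean $O(n^{j/2-l})$.

For $j=2$, this gives the bound $\|x\|^2+n^{-1}(\sum|x_i|)^2\le2\|x\|^2$. In $\off(F)^2$ we have $j=4$ and $l\in\{2,3,4\}$. By the Cauchy--Schwarz inequality, the absolute coefficients of the terms with $l$ distinct indices sum to at most $4n^{l-2}\|F\|_F^2$.
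\end{proof}

For $t\in[t_c,t_c+1]$, let $K_{c,t}$ be the smoothing matrix with scores $S_c$ and bandwidth $e^{-t}$, and let $D_{c,t}$ be its diagonal part. A superscript $(l)$ denotes the $l$th derivative in $t$, understood almost everywhere for $l=\alpha$.

\begin{lemma}\label{lker}
The map $t\mapsto K_{c,t}^{(\alpha-1)}$ is Lipschitz. For $0\le l\le\alpha$, the entries of $K^{(l)}_{c,t}$ are $\lesssim d_c/n$ in absolute value, and its absolute row and column sums are $\lesssim1$. Hence
\[
\|K^{(l)}_{c,t}\|\lesssim1,\qquad \|K^{(l)}_{c,t}\|_F^2\lesssim d_c,\qquad \|D^{(l)}_{c,t}\|\lesssim d_c/n .
\]
The diagonal entries of $K_{c,t}$ are $\gtrsim d_c/n$. For all $\om\in\mathcal H_n$, every column of $K(\om)$ has squared norm $\gtrsim V(\om)/n$.
\end{lemma}

\begin{proof}
Let $E_c$ and $E_c'$ be the sets of pairs $(i,j)$ whose scores in $S_c$ are within distance $h_c$ and $\rho h_c/e$, respectively. Both sets are symmetric. For $m\in c$ we have $h_m\le h_c\le eh_m$. So by (A2), each row of $E_c$ has $\lesssim n/d_c$ elements and each row of $E_c'$ has $\gtrsim n/d_c$ elements.

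The unnormalized weight $\prod_{\ell\in S_c}k\{e^t(\wh\xi_{i\ell}-\wh\xi_{j\ell})\}$ and its first $\alpha$ derivatives vanish off $E_c$ and are $\lesssim1$ in absolute value. The weight is $\gtrsim1$ on $E_c'$. Thus each row total is bounded above and below by multiples of $n/d_c$, and its derivatives are $\lesssim n/d_c$ in absolute value. The quotient rule gives the smoothness claim and
\[
|K^{(l)}_{c,t,ij}|\lesssim(d_c/n)\,1_{E_c}(i,j),\qquad K_{c,t,ij}\gtrsim(d_c/n)\,1_{E_c'}(i,j).
\]
The norm bounds follow, since the squared spectral norm is at most the product of the largest absolute row and column sums. Finally, all entries are nonnegative, so
\[
\sum_iK_{ij}(\om)^2\ge\sum_c\sum_i\Big(\sum_{m\in c}\om_mK_{m,ij}\Big)^2\gtrsim\sum_c\om_c^2d_c/n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lsup}
Let $F_t$ be a $\mathcal G_n$-measurable Lipschitz family of matrices on a unit interval, with $\|F_t\|_F+\|F_t^{(1)}\|_F\le A$. Then $\E_*\sup_t\|F_t\eps\|^2\lesssim A^2$ and, for square matrices, $\E_*\sup_t\off(F_t)^2\lesssim A^2$. Also, for any cells $c$ and $c'$,
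\[
\E_*\sup_{t,t'}\off(K_{c,t}^TK_{c',t'})^2\lesssim d_c .
\]
\end{lemma}

\begin{proof}
A Lipschitz function $\phi$ on a unit interval satisfies
\begin{equation}\label{sob}
\sup\|\phi\|^2\le\int\|\phi\|^2+2\int\|\phi\|\,\|\phi'\|\le\int\big(2\|\phi\|^2+\|\phi'\|^2\big).
\end{equation}
Take expectations and use Lemma \ref{lmom}. For the last claim, apply (\ref{sob}) in each variable and use $\|(K_{c,t}^{(l)})^TK_{c',t'}^{(l')}\|_F^2\lesssim d_c$ for $l,l'\in\{0,1\}$.
\end{proof}

We will combine Lemma \ref{lsup} with the following consequence of the Cauchy--Schwarz and Markov inequalities. If $|x_m|\le d_c^{1/2}U_c$ for $m\in c$, and $\E_*U_c^2\lesssim A$, then
\begin{equation}\label{cell}
|x(\om)|\le V(\om)^{1/2}\Big(\sum_cU_c^2\Big)^{1/2}\lp\{AJV(\om)\}^{1/2}.
\end{equation}
Put $b_m=(I-P_m)\mu$ and $\pi_m=\Pi_m(I-K_m)\eps$. The estimation error of candidate $m$ is
\begin{equation}\label{err}
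r_m=\wh\mu_m-\mu=-b_m+K_m\eps+\pi_m .
\end{equation}
Let $B(\om)=\wh L_n(\om)^{1/2}+\Delta_n^{1/2}$. The next lemma is the main step. It shows that the realized loss controls the bias and the variance of all averages at once.

\begin{lemma}\label{lkey}
We have $\max_m(\|\Pi_m\eps\|^2+\|\pi_m\|^2)\lp pJ$. Uniformly in $\om\in\mathcal H_n$,
\[
V(\om)^{1/2}+\|b(\om)\|\lp B(\om),\qquad |\eps^Tb(\om)|\lp\Delta_n^{1/2}B(\om).
\]
\end{lemma}

\begin{proof}
By (A3), for every vector $x$,
\begin{equation}\label{proj}
\|\Pi_mx\|\lesssim n^{-1/2}\|Z^T(I-K_m)^Tx\| .
\end{equation}
The right side does not depend on the columns chosen by candidate $m$. Apply Lemma \ref{lsup} to $n^{-1/2}Z^T(I-K_{c,t})^T$ and to its product with $I-K_{c,t}$, in both cases with $A^2\lesssim p$. Summing over cells proves the first claim.

Let $W=(\mu,Z)$. Then $b_m=(I-K_m)W\beta_m$, where $\beta_m=(1,-\theta_m^T)^T$ and $\theta_m$ is the least squares coefficient of $(I-K_m)\mu$ on $(I-K_m)Z_{(m)}$, padded with zeros. By (A3), $\|\beta_m\|\lesssim1$. We construct a $\mathcal G_n$-measurable subspace $\mathcal V$ and vectors $b_m'$ such that
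\begin{equation}\label{approx}
\dim\mathcal V\lesssim pJN,\qquad b_m-b_m'\in\mathcal V,\qquad \max_m\|b'_m\|^2\lesssim N,\qquad \max_m|\eps^Tb_m'|\lp\Delta_n .
\end{equation}

If $N=N_0$, there are at most $JN$ distinct matrices $(I-K_m)W$. Let their columns span $\mathcal V$, and put $b_m'=0$.

Otherwise $N^{2\alpha+1}\ge n$. Split each $[t_c,t_c+1]$ into $N$ equal intervals. Let $\mathcal V$ be spanned by the columns of $W$ and of all $K_{c,t}^{(l)}W$, where $l<\alpha$ and $t$ is a left endpoint. For $m\in c$, let $t_m=\log(1/h_m)$ lie in the interval with left endpoint $t_m^-$. Taylor's formula gives $b_m-b_m'\in\mathcal V$ for
\[
b_m'=-\int_{t_m^-}^{t_m}\frac{(t_m-t)^{\alpha-1}}{(\alpha-1)!}K_{c,t}^{(\alpha)}W\beta_m\,dt .
\]
Then $\|b_m'\|\lesssim n^{1/2}N^{-\alpha}\le N^{1/2}$. By the Cauchy--Schwarz inequality and Lemma \ref{lmom},
\[
\max_m|\eps^Tb_m'|\lesssim N^{1/2-\alpha}\Big(\sum_c\int_{t_c}^{t_c+1}\|W^T(K_{c,t}^{(\alpha)})^T\eps\|^2dt\Big)^{1/2}\lp N^{1/2-\alpha}(Jpn)^{1/2}\le N(pJ)^{1/2}.
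\]
This proves (\ref{approx}).

Let $H$ be the orthogonal projection on $\mathcal V$. Lemmas \ref{lmom} and \ref{lsup} give
\[
\|H\eps\|^2+\max_m\|HK_m\eps\|^2\lp J\dim\mathcal V\lesssim\Delta_n .
\]
By (\ref{err}), $(I-H)K(\om)\eps=(I-H)\{r(\om)+b'(\om)-\pi(\om)\}$. Hence $\|K(\om)\eps\|\lp B(\om)$, and (\ref{err}) then gives $\|b(\om)\|\lp B(\om)$. It follows that
\[
|\eps^Tb(\om)|\le\|H\eps\|\,\|b(\om)-b'(\om)\|+|\eps^Tb'(\om)|\lp\Delta_n^{1/2}B(\om).
\]

It remains to bound $V$. By the last claim of Lemma \ref{lker},
\[
V(\om)\|\eps\|^2/n\lesssim\|K(\om)\eps\|^2+|\off\{K(\om)^TK(\om)\}| .
\]
By Lemma \ref{lsup}, the last term is at most $\sum_{c,c'}\om_c\om_{c'}d_c^{1/2}U_{cc'}$ with $\E_*U_{cc'}^2\lesssim1$. This is at most $V(\om)^{1/2}(\sum U_{cc'}^2)^{1/2}\lp JV(\om)^{1/2}$. Thus $V\lp B^2+JV^{1/2}$. Since $J\le\Delta_n^{1/2}$, we get $V^{1/2}\lp B$.
\end{proof}

\begin{lemma}\label{lgauss}
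Assume (B1). Suppose that $(X_i,\wt X_i)$ is jointly Gaussian, that $\Phi$ is strictly increasing, and that $\E(W_i\mid X_i,\wt X_i)=F(X_i)$ with $F$ Lipschitz on $L^2$. Then (\ref{index}) holds.
\end{lemma}

\begin{proof}
Drop the index $i$, and put $\delta=\|v-v_0\|+n^{-1/2}$. Let $\chi=(\lambda_\ell^{-1/2}\zeta_\ell)_{\ell\in S}$. Obtain $\chi'$ by centring $(\vartheta_\ell+\langle\wt X,\varphi_\ell\rangle)_{\ell\in S}$ and multiplying by the inverse square root of its covariance matrix. For small $\delta$, these standard normal vectors are within $C\delta$ in $L^2$, and they generate the same $\sigma$-fields as $\xi_S$ and $\xi_S^v$.

Therefore $\Psi=\E(X\mid\chi)=\nu+\sum_\ell\chi_\ell\E(X\chi_\ell)$ and $\Psi'=\E(X\mid\chi')$ are also within $C\delta$ in $L^2$. The residual $X-\Psi$ is independent of $\chi$, and $X-\Psi'$ is independent of $\chi'$. Let $(R,R')$ be an independent copy of this pair of residuals. Then $\E(W\mid\chi)-\E(W\mid\chi')$ is the average over $(R,R')$ of $F(\Psi+R)-F(\Psi'+R')$, whose $L^2$ norm is $O(\delta)$.
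\end{proof}

\subsection{Proof of Theorem \ref{t1}}

We use one elementary fact. Suppose that $\om'$ minimizes a criterion $\mathcal C$, and that for some $0\le\delta\le1/2$ and $A\ge0$,
\[
|\mathcal C(\om)-\|\eps\|^2-\wh L_n(\om)|\le\delta\wh L_n(\om)+A\wh L_n(\om)^{1/2}+A^2\quad\text{for all }\om .
\]
Put $x^2=\wh L_n(\om')$ and $y^2=\wh L_n^*(1+\delta)/(1-\delta)$. Comparing $\om'$ with a minimizer of $\wh L_n$ gives $x^2-2Ax\le y^2+2Ay+4A^2$. Hence
\begin{equation}\label{basic}
x\le y+4A .
\end{equation}

Consider first the auxiliary criterion $\mathcal C_0(\om)=\|Y-\wh\mu(\om)\|^2+2\eps^TD(\om)\eps$. By (\ref{err}),
\[
\mathcal C_0(\om)-\|\eps\|^2-\wh L_n(\om)=2\eps^Tb(\om)-2\off\{K(\om)\}-2\eps^T\pi(\om).
\]
Lemma \ref{lsup} and (\ref{cell}) give $|\off\{K(\om)\}|\lp\{JV(\om)\}^{1/2}$. Also $|\eps^T\pi_m|\le\|\Pi_m\eps\|\,\|\pi_m\|$. So Lemma \ref{lkey} yields
\begin{equation}\label{ideal}
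|\mathcal C_0(\om)-\|\eps\|^2-\wh L_n(\om)|\lp\Delta_n^{1/2}B(\om).
\end{equation}
We compare each criterion with $\mathcal C_0$.

\medskip\noindent\emph{Part (a).}
By (\ref{proj}) and the bounds on row and column sums, $\|\Pi_mx\|$ and $\|\Pi_m(I-K_m)x\|$ are $\lesssim(z_n/n)^{1/2}$ for each coordinate vector $x$. So the diagonal entries of $\Pi_m(I-K_m)$ are $\lesssim z_n/n$ in absolute value. Since $\|\wh\epsilon\|^2\lesssim\|Y\|^2\lp n$,
\begin{equation}\label{trace}
|\tr(P_m\wh\Omega)-\wh\epsilon^{\,T}D_m\wh\epsilon|\lp z_n .
\end{equation}

Write a subscript $*$ for $M^*$. Since $\wh\epsilon=\eps-r_*$,
\begin{equation}\label{plug}
\begin{aligned}
\wh\epsilon^{\,T}D_m\wh\epsilon-\eps^TD_m\eps={}&r_*^TD_mr_*-2\eps^TD_mD_*\eps\\
&+2b_*^TD_m\eps-2\off(D_mK_*)-2(\Pi_*D_m\eps)^T\pi_* .
\end{aligned}
\end{equation}
Lemma \ref{lmom} gives $\|r_*\|^2+\|\pi_*\|^2\lp R_*$. So for $m\in c$, the first two terms on the right are $\lp d_cR_*/n$ in absolute value. By Lemma \ref{lsup},
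\[
|b_*^TD_m\eps|+|\off(D_mK_*)|+\|\Pi_*D_m\eps\|\le(d_c/n)R_*^{1/2}U_c,\qquad \E_*U_c^2\lesssim1 .
\]
As $R_*\ge1$, the absolute value of (\ref{plug}) is $\lp(d_cR_*/n)(1+U_c)$. The $\om$-average of this bound is at most
\[
\frac{R_*}{n}V(\om)^{1/2}\Big\{\sum_cd_c(1+U_c)^2\Big\}^{1/2}\lp\Gamma_n^{1/2}B(\om).
\]
Together with (\ref{ideal}), (\ref{trace}) and (\ref{basic}) with $\delta=0$, this proves the bound for $\wh\om$.

For $\wt\om$, the argument for (\ref{trace}) gives $|\tr(P_m\Omega)-\tr(D_m\Omega)|\lesssim z_n$. With four moments, the first bounds of Lemmas \ref{lmom} and \ref{lsup} also hold for the vector $(\eps_i^2-\Omega_{ii})_{i\le n}$. Then (\ref{cell}) gives $|\eps^TD(\om)\eps-\tr\{D(\om)\Omega\}|\lp\{JV(\om)\}^{1/2}$, and we conclude as before.

\medskip\noindent\emph{Part (b).}
If $C$ is large enough, the assumption gives $\|D_{c,t}\|\le1/2$ and $\overline d_n\le n$ for large $n$. Then $T_{c,t}=D_{c,t}(I-D_{c,t})^{-1}$ and its derivative have norm $\lesssim d_c/n$. Define $T_m$ in the same way, and put $y_m=T_m(Y-\wh\mu_m)$. The criterion (\ref{jack}) equals
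\[
\|Y-\wh\mu(\om)\|^2+2\eps^Ty(\om)-2r(\om)^Ty(\om)+\|y(\om)\|^2 .
\]
We have $\|y(\om)\|\lp n^{-1/2}\sum_c\om_cd_c\le\{V(\om)\overline d_n/n\}^{1/2}$. So the last two terms are $\lp(\overline d_n/n)^{1/2}B(\om)^2$ in absolute value.

Now $Y-\wh\mu_m=b_m+(I-K_m)\eps-\pi_m$, and the diagonal part of $T_m(I-K_m)$ is exactly $D_m$. Hence
\[
\eps^Ty_m-\eps^TD_m\eps=\eps^TT_mb_m-\off(T_mK_m)-\eps^TT_m\pi_m .
\]
Use $|\eps^TT_mb_m|\lesssim\|W^T(I-K_m)^TT_m\eps\|$ and Lemma \ref{lsup} with $A^2\lesssim pd_c$. By (\ref{cell}), the $\om$-averages of the first two terms are $\lp\{pJV(\om)\}^{1/2}$ in absolute value. The average of the third is $\lp(pJ/n)^{1/2}\sum_c\om_cd_c$, which obeys the same bound.

So the criterion differs from $\mathcal C_0(\om)$ by $\lp(\overline d_n/n)^{1/2}B(\om)^2+\Delta_n^{1/2}B(\om)$. Apply (\ref{ideal}) and (\ref{basic}) with $\delta=o_p(1)$.

\medskip\noindent\emph{Part (c).}
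The Cauchy--Schwarz inequality gives $V(\om)\ge\underline d_n$. By Lemma \ref{lkey},
\[
\underline d_n^{1/2}\le O_p(\kappa_n)\{(\wh L_n^*)^{1/2}+\Delta_n^{1/2}\}.
\]
Under the assumption, the second term is negligible. Thus $\underline d_n/\wh L_n^*=O_p(\kappa_n^2)$ and $\kappa_n^2\Delta_n/\wh L_n^*=o_p(1)$. The remaining claims follow from (a) and (b). \qed

\subsection{Proof of Theorem \ref{t2}}

We restore the hats. Here and in Section A.4, $W=(\mu,Z)$ contains the original mean. Upper bounds for it remain valid after division by $s_n$.

\medskip\noindent\emph{Step 1: scores and window counts.}
By (B1), the sample mean and the sample covariance operator $\wh{\mathcal S}$ of the $\wt X_i$ are within $O_p(n^{-1/2})$ of $\nu$ and of the covariance operator $\mathcal S$ of $X$. We use the standard bounds \cite[Lemmas 4.2 and 4.3]{bosq}
\[
|\wh\lambda_\ell-\lambda_\ell|\le\|\wh{\mathcal S}-\mathcal S\|,\qquad
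\|\wh\psi_\ell-\psi_\ell\|\le2\sqrt2\,\|\wh{\mathcal S}-\mathcal S\|\big/\min_{j\ne\ell}|\lambda_j-\lambda_\ell| .
\]
They show that $\wh\xi_i=\xi_i^{\wh v}$ for some $\wh v$ with $\|\wh v-v_0\|=O_p(n^{-1/2})$. From now on, score vectors contain only the first $Q$ scores. With $\Lambda_i=1+\|\wt X_i\|+n^{1/2}\|\wt X_i-X_i\|$,
\begin{equation}\label{score}
|\xi_i^v-\xi_i|\le C_1(\|v-v_0\|+n^{-1/2})\Lambda_i .
\end{equation}
Put $\tau=n^{a/4-1/2}$, so that $\tau/h_m\le n^{-3a/4}$. All moments of $\Lambda_i$ are bounded. So with probability tending to one, $\|\wh v-v_0\|\le\tau$ and $\max_i|\wh\xi_i-\xi_i|\le\tau$.

Fix $A>0$. With probability tending to one, for all cells $c$ and all $x\in[0,1]^{S_c}$,
\begin{equation}\label{count}
\#\{j:|\xi_{j,S_c}-x|\le Ah_c\}\asymp n/d_c .
\end{equation}
Indeed, the expected count has order $n/d_c\ge n^a$. Apply Bernstein's inequality to cubes of radii $Ah_c/2$ and $2Ah_c$ centred on a grid of polynomial size, and place each cube of radius $Ah_c$ between two of these.

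Since $\tau=o(h_c)$, (\ref{count}) also holds for the estimated scores. So (A2) and Lemma \ref{lker} hold for both sets of scores. As $k$ is Lipschitz, we also get
\begin{equation}\label{diff}
|\wh K_{c,t,ij}-K_{c,t,ij}|\lesssim\frac{\tau}{h_c}\,\frac{d_c}{n}\,1\{|\xi_{i,S_c}-\xi_{j,S_c}|\le2h_c\}.
\end{equation}
In particular, $\max_m\|\wh K_m-K_m\|=o_p(1)$.

\medskip\noindent\emph{Step 2: Condition (A3).}
Write $W=G^S+U^S$, where $G^S$ has rows $g_S(\xi_{i,S})^T$ and $g_S$ is the conditional mean defined in (B3). No smoothness of $g_S$ is used in this step. Given the scores in $S$, the rows of $U^S$ are independent and centred. The columns of $K_{c,t}$ and $K_{c,t}^{(1)}$ have squared norm $\lesssim d_c/n$. Apply (\ref{sob}) conditionally on these scores and sum over the $O(\log n)$ cells. This gives
\begin{equation}\label{KU}
\max_md_m^{-1}\|K_mU^{S_m}\|_F^2=O_p(\log n).
\end{equation}

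Also $\max_m\|(I-K_m)G^{S_m}\|_F=o_p(n^{1/2})$. For Lipschitz $g_S$, this holds because $\max_mh_m\to0$. It extends to square integrable $g_S$ by approximation in $L^2$, the law of large numbers and $\|K_m\|\lesssim1$. Therefore
\begin{equation}\label{resid}
\max_m\|(I-K_m)W-U^{S_m}\|_F+\max_m\|(I-\wh K_m)W-U^{S_m}\|_F=o_p(n^{1/2}).
\end{equation}
The $Z$-block of $n^{-1}(U^S)^TU^S$ converges to $\E\,\mathrm{var}(Z_i\mid\xi_{i,S})$, which dominates the positive definite matrix in (B1). So (A3) holds for both sets of scores, with $z_n=n^{a'}$.

Now $\kappa_n$ is bounded, $\Delta_n=O(n^{a'}\log^2n)=o(\underline d_n)$ and $\overline d_n=o(n)$. Theorem \ref{t1}(c) shows that $\check\om$ is optimal.

\medskip\noindent\emph{Step 3: the weights $\wh\om$.}
In case (a), project $\mu_i$ in $L^2$ on the closed space of variables $Z_i^T\theta+f(\xi_{i1},\dots,\xi_{iQ})$. Let $u_i^\circ$ be the residual, so that $\gamma=\E(u_i^\circ)^2>0$. By orthogonality, $n^{-1}(u^\circ)^TU^S\to(\gamma,0,\dots,0)$ for every $S$.

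Recall that $b_m=(I-\wh K_m)W\beta_m$, where $\beta_m$ has first coordinate one and $\max_m\|\beta_m\|=O_p(1)$. By (\ref{resid}), $(u^\circ)^Tb(\om)=n\gamma+o_p(n)$ uniformly in $\om$. Hence $n\lp\|b(\om)\|^2$, and Lemma \ref{lkey} gives $n/\wh L_n^*=O_p(1)$. Since $\Gamma_n=O_p(\overline d_n)=o_p(n)$, Theorem \ref{t1}(c) applies.

In case (b), let $f$ be the vector of values of the nonparametric part. The matrix $I-\wh P_{M^*}$ annihilates the linear part, so $\|b_{M^*}\|\le\|(I-\wh K_{M^*})f\|\lesssim n^{1/2}(h_{M^*}+\tau)$. Then (\ref{bw}) gives $\Gamma_n=o_p(\underline d_n)$, and Theorem \ref{t1}(c) applies again. \qed

\subsection{Proof of Theorem \ref{t3}}

The main task is to prove
\begin{equation}\label{goal}
\max_md_m^{-1/2}\big\{\|(\wh K_m-K_m)W\|_F+\|(\wh K_m-K_m)\eps\|\big\}=O_p(n^{-a/4}).
\end{equation}

\noindent\emph{Step 1: the noise and the conditional means.}
By (\ref{diff}) and Lemma \ref{lker}, $\wh K_{c,t}-K_{c,t}$ has Frobenius norm $\lesssim n^{-3a/4}d_c^{1/2}$, and its derivative has Frobenius norm $\lesssim d_c^{1/2}$. The first inequality in (\ref{sob}) and Lemma \ref{lmom} give
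\[
\E_*\sup_t\|(\wh K_{c,t}-K_{c,t})\eps\|^2\lesssim n^{-3a/4}d_c .
\]
Dividing by $d_c$ and summing over the $O(\log n)$ cells proves (\ref{goal}) for $\eps$.

The rows of $\wh K_m-K_m$ sum to zero and $g_S$ is Lipschitz. So (\ref{diff}) gives
\[
\|(\wh K_m-K_m)G^{S_m}\|_F\lesssim n^{1/2}\tau=n^{a/4}\le n^{-a/4}d_m^{1/2}.
\]

It remains to treat a column $u$ of $U^S$. Fix $S$, put $q=\#S$, omit $S$ from the score vectors, and let $\mathcal K$ be the product kernel. For a candidate with $S_m=S$, let $w_{ij}$ and $\wh w_{ij}$ be the unnormalized weights, with row totals $w_i$ and $\wh w_i$ of order $n/d_m$. Then
\begin{equation}\label{split}
\{(\wh K_m-K_m)u\}_i=\frac{\sum_j(\wh w_{ij}-w_{ij})u_j}{\wh w_i}+\frac{w_i-\wh w_i}{\wh w_i}(K_mu)_i .
\end{equation}
We have $|w_i-\wh w_i|/\wh w_i\lesssim n^{-3a/4}$. By (\ref{KU}), the second term satisfies the bound in (\ref{goal}). The first term needs more care, because the estimated scores depend on the $u_j$.

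\medskip\noindent\emph{Step 2: a uniform stochastic bound.}
Let $\mathcal B=\{v:\|v-v_0\|\le\tau\}$. Consider triples $(x,x',h)$ with $x,x'\in[0,1]^q$, $|x-x'|\le\tau$, $n^{a-1/2}\le h\le1$ and $nh^q\ge1$. For $v\in\mathcal B$, put
\[
f_j(v)=u_j\big[\mathcal K\{(x'-\xi_j^v)/h\}-\mathcal K\{(x-\xi_j)/h\}\big].
\]
We claim that, uniformly over these triples,
\begin{equation}\label{emp}
\sup_{v\in\mathcal B}\Big|\sum_j\{f_j(v)-\E f_j(v)\}\Big|\le O_p(n^{-a/2})(nh^q)^{1/2}.
\end{equation}

Let $I_j$ indicate the event that $|\xi_j-x|\le3h$ or $2C_1\tau\Lambda_j>h$. By (\ref{score}), $f_j$ vanishes on $\mathcal B$ when $I_j=0$. The density bound and Markov's inequality with a high moment give $\E I_j\lesssim h^q$. Moreover, $|f_j(v_0)|\lesssim(\tau/h)I_j|u_j|\Lambda_j$, and for a suitable constant $C$,
\[
|f_j(v)-f_j(v')|\le\|\phi_j(v)-\phi_j(v')\|,\qquad
\phi_j(v)=Ch^{-1}I_j|u_j|\big(\vartheta_\ell+\langle\wt X_j,\varphi_\ell\rangle\big)_{\ell\in S}.
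\]
Under such a Lipschitz relation, Maurer's vector contraction inequality \cite{maurer} states that
\[
\E_\varsigma\sup_v\sum_j\varsigma_jf_j(v)\le\sqrt2\,\E_\varsigma\sup_v\sum_{j,\ell}\varsigma_{j\ell}\phi_{j\ell}(v),
\]
where the $\varsigma$'s are independent random signs. By continuity, the suprema may be taken over a countable dense set. Centre both sides at $v_0$ and use the linearity of $\phi_j$. By symmetry and the Cauchy--Schwarz inequality,
\[
\E_\varsigma\sup_{v\in\mathcal B}\Big|\sum_j\varsigma_jf_j(v)\Big|\lesssim\frac\tau h\Big(\sum_jI_ju_j^2\Lambda_j^2\Big)^{1/2}.
\]

Fix an integer $G\ge2$. Symmetrization bounds the $L^G$ norm of the left side of (\ref{emp}) by twice that of the signed supremum. Kahane's inequality bounds the conditional $L^G$ norm of the signed supremum by a constant times its conditional mean \cite[Lemma 6.3 and Theorem 4.7]{lt}. So the $L^G$ norm of the left side of (\ref{emp}) is at most a constant times
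\[
\frac\tau h\,\Big\|\max_j|u_j|\Lambda_j\Big\|_{L^{2G}}\Big\|\sum_jI_j\Big\|_{L^G}^{1/2}\le C_G\,n^{-3a/4+1/(2G)}(nh^q)^{1/2}.
\]
Take an $n^{-4}$-net of the triples. It has polynomial size, so a union bound with $G$ large gives (\ref{emp}) on the net. The centred sum is Lipschitz in $(x,x',h)$, uniformly in $v$, with constant $\lesssim n(\sum_j|u_j|+n\E|u_1|)=O_p(n^2)$. This extends (\ref{emp}) to all triples.

\medskip\noindent\emph{Step 3: the index bias.}
Since $\E(u_1\mid\xi_1)=0$, we have $\E f_j(v)=\Theta(x',v)$, where
\[
\Theta(x',v)=\E\big[\gamma_v\,\mathcal K\{(x'-\xi_1^v)/h\}\big],\qquad \gamma_v=\E(u_1\mid\xi_1^v).
\]
The variable $\gamma_v$ is a coordinate of the conditional mean, given $\xi_1^v$, of the difference in (\ref{index}). So $\E\gamma_v^2\lesssim\tau^2$ on $\mathcal B$. The bound on $\E I_1$ and the Cauchy--Schwarz inequality give
\[
\Theta(x',v)^2\lesssim h^q\,\E\big[\gamma_v^2\,\mathcal K\{(x'-\xi_1^v)/h\}\big].
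\]
Take $h=h_m$, evaluate this deterministic inequality at $(x',v)=(\wh\xi_i,\wh v)$, and sum over $i$. By (\ref{count}), $\sup_y\sum_i\mathcal K\{(\wh\xi_i-y)/h\}\lesssim nh^q$, where $y$ ranges over $[0,1]^q$. Hence
\[
\sum_i\big\{n\Theta(\wh\xi_i,\wh v)/\wh w_i\big\}^2\lesssim n\tau^2\le n^{-a/2}d_m .
\]
Now use (\ref{emp}) with $(x,x',v)=(\xi_i,\wh\xi_i,\wh v)$. The first term of (\ref{split}) differs from $n\Theta(\wh\xi_i,\wh v)/\wh w_i$ by at most $O_p(n^{-a/2})(d_m/n)^{1/2}$, uniformly in $i$ and $m$. This completes the proof of (\ref{goal}).

\medskip\noindent\emph{Step 4: the losses.}
We have $\wh\Pi_m-\Pi_m=(I-\Pi_m)\wh\Pi_m-\Pi_m(I-\wh\Pi_m)$. A unit vector in either column space has a coefficient vector of norm $\lp n^{-1/2}$, by (A3) for both sets of scores. Hence $\|\wh\Pi_m-\Pi_m\|\lp n^{-1/2}\|(\wh K_m-K_m)Z\|$. Since $I-P_m=(I-\Pi_m)(I-K_m)$, (\ref{goal}) gives
\[
\|\wh\mu_m-\wt\mu_m\|\le\|(\wh K_m-K_m)Y\|+\|\wh\Pi_m-\Pi_m\|\,\|(I-K_m)Y\|\lp n^{-a/4}d_m^{1/2}.
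\]
By Lemma \ref{lkey} and $\Delta_n/\wh L_n^*=o_p(1)$,
\[
\|\wh\mu(\om)-\wt\mu(\om)\|\lp n^{-a/4}\{JV(\om)\}^{1/2}\lp n^{-a/4}(\log n)^{1/2}\,\wh L_n(\om)^{1/2}.
\]
The triangle inequality proves the uniform bound. The two limits then follow from Theorem \ref{t2}. \qed

\subsection{Proof of Theorem \ref{t4}}

Here $\Delta_n=O(z_n)$, $\underline d_n\asymp d_1$, $\overline d_n\asymp d_M$ and $\Gamma_n=O_p(d_M^3/n^2)$. So Theorem \ref{t1}(c) gives the optimality of $\check\om$ and the sufficiency of the condition for $\wh\om$.

We next characterize optimal weights. By (\ref{err}), $\|r_m-K_m\eps\|=o_p(d_m^{1/2})$. For $l\le m$, the diagonal entries of $K_l^TK_m$ are $\lesssim d_l/n$, and they have exactly this order when $l=m$. Also $\off(K_l^TK_m)=O_p(d_l^{1/2})$. So $\|r_m\|^2/d_m$ and its inverse are $O_p(1)$, and
\begin{equation}\label{orth}
r_l^Tr_m=o_p\{(d_ld_m)^{1/2}\}\qquad(l\ne m).
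\end{equation}
It follows that $\wh L_n(\om)=\{1+o_p(1)\}\sum_m\om_m^2\|r_m\|^2$ uniformly in $\om$, and that $\wh L_n^*=\{1+o_p(1)\}\|r_1\|^2$. Hence random weights $\om$ are optimal if and only if
\begin{equation}\label{char}
\om_m^2d_m=o_p(d_1)\qquad\text{for all }m\ge2 .
\end{equation}
Indeed, optimality first gives $\om_m^2d_m=O_p(d_1)$, hence $\om_1\to1$ in probability, and then (\ref{char}). The converse is immediate. Under the additional assumption, the same characterization holds for $L_n$, which proves the last sentence of the theorem.

For necessity, pass to a subsequence along which $d_M^3\gtrsim n^2d_1$, and put $A_n=d_M^2/n$. Then $(d_1d_M)^{1/2}=O(A_n)$ and $d_M^{1/2}+z_n=o(A_n)$. The criterion (\ref{mallows}) equals
\[
\|\eps\|^2+\|r(\om)\|^2+2\,\Xi(\om),\qquad \Xi_m=\tr(P_m\wh\Omega)-\eps^Tr_m .
\]
By (\ref{err}), (\ref{trace}), (\ref{plug}) and Lemma \ref{lmom},
\[
\Xi_m=r_M^TD_mr_M-2\eps^TD_mD_M\eps+o_p(A_n).
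\]
For $m<M$, this is $O_p(d_md_M/n)+o_p(A_n)=o_p(A_n)$.

For $m=M$, write $K=K_M$. Replacing $r_M$ by $K\eps$ costs $o_p(A_n)$, and $\off(K^TD_MK)=O_p(d_M^{3/2}/n)=o_p(A_n)$. Hence
\[
\Xi_M=\sum_jx_j\eps_j^2+o_p(A_n),\qquad x_j=\sum_iK_{ii}K_{ij}^2-2K_{jj}^2 .
\]
We have $|x_j|\lesssim A_n/n$. Truncating $\eps_j^2$ at a large constant and using Chebyshev's and Markov's inequalities gives $\sum_jx_j(\eps_j^2-\sigma^2)=o_p(A_n)$. Because $k\le k(0)$, we have $\sum_jK_{ij}^2\le K_{ii}$. Thus $\sum_jx_j\le-\sum_iK_{ii}^2$. By Lemma \ref{lker}, there is $c_3>0$ such that $\Xi_M\le-c_3A_n$ with probability tending to one.

At the minimizer $\wh\om$, the derivative of the criterion towards the $M$th vertex is nonnegative. This means that
\[
r_M^Tr(\wh\om)+(1-\wh\om_M)\,\Xi_M-\sum_{m<M}\wh\om_m\Xi_m\ge\|r(\wh\om)\|^2\ge0 .
\]
If $\wh\om$ were optimal, (\ref{orth}) and (\ref{char}) would give $r_M^Tr(\wh\om)=o_p\{(d_1d_M)^{1/2}\}=o_p(A_n)$ and $\wh\om_M=o_p(1)$. The left side would then be at most $-c_3A_n+o_p(A_n)$, a contradiction. \qed

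\subsection{Proof of Corollary \ref{cor}}

We check the assumptions of Theorem \ref{t4} for both sets of scores, with $d_m=n^{m/(m+1)}$ and $z_n=n^{1/4}$. Step 1 of Section A.3, with a small $a>0$, gives (A2) for $m\ge2$. The proof of (\ref{count}) also gives (A2) for the true scores when $m=1$.

For the estimated scores and $m=1$, apply to $(X_1,\dots,X_n)$ an orthogonal $n\times n$ matrix that fixes $(1,\dots,1)^T$. This preserves the joint law, the sample mean and the sample covariance, and it rotates the vector of scores. So $(\wh\lambda_1^{-1/2}\langle X_i-\wh\nu,\wh\psi_1\rangle)_{i\le n}$ is uniform on $\{y:\sum y_i=0,\ \|y\|^2=n\}$. It therefore has the law of $((\chi_i-\bar\chi)/\wh s)_{i\le n}$, where the $\chi_i$ are iid standard normal with sample mean $\bar\chi$ and sample variance $\wh s^{\,2}=n^{-1}\sum(\chi_i-\bar\chi)^2$.

The map $\Phi(x)\mapsto\Phi\{(x-\bar\chi)/\wh s\}$ has derivative $1+o_p(1)$ uniformly for $|x|\le\max_i|\chi_i|=O_p(\log^{1/2}n)$. So the pairwise distances of the estimated scores agree in law with those of a uniform sample, up to a uniform factor $1+o_p(1)$. This gives (A2).

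Let $Z^\circ=Z-\E Z$. Then $(I-\wh K_m)Z=Z^\circ-\wh K_mZ^\circ$, and independence gives $\|\wh K_mZ^\circ\|_F^2=O_p(d_m)=o_p(n)$. So (A3) holds. As in Step 3 of Section A.3,
\[
\|(I-\wh P_m)\mu\|^2\lesssim n(h_m+\tau)^2=o(d_m).
\]
The same arguments apply to the true scores. Finally, $d_Q^3/(n^2d_1)=n^{(Q-5)/(2Q+2)}$, which tends to zero if and only if $Q\le4$. \qed

\begin{thebibliography}{99}

\bibitem{andrews} Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. {\it Journal of Econometrics}, 47, 359--377.

\bibitem{bellec} Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. {\it Annals of Statistics}, 46, 30--59.

\bibitem{bosq} Bosq, D. (2000). {\it Linear Processes in Function Spaces}. New York: Springer.

\bibitem{hansen} Hansen, B. E. (2007). Least squares model averaging. {\it Econometrica}, 75, 1175--1189.

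\bibitem{hr} Hansen, B. E., \& Racine, J. S. (2012). Jackknife model averaging. {\it Journal of Econometrics}, 167, 38--46.

\bibitem{hm} H\"ardle, W., \& Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. {\it Annals of Statistics}, 13, 1465--1481.

\bibitem{hoeff} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\it Annals of Mathematical Statistics}, 23, 169--192.

\bibitem{lt} Ledoux, M., \& Talagrand, M. (1991). {\it Probability in Banach Spaces}. Berlin: Springer.

\bibitem{li} Li, K. C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. {\it Annals of Statistics}, 15, 958--975.

\bibitem{lo} Liu, Q., \& Okui, R. (2013). Heteroskedasticity-robust $C_p$ model averaging. {\it Econometrics Journal}, 16, 463--472.

\bibitem{lzz} Liu, S., Zhang, H., \& Zhang, J. (2021). Model averaging estimation for partially linear functional score models. arXiv:2105.00953.

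\bibitem{lzz2} Liu, S., Zhang, C., Zhang, H., Zhong, R., \& Zhang, J. (2026). Model averaging estimation for partially linear functional score models. {\it Statistica Sinica}, 36, 1043--1067.

\bibitem{mw} MacKinnon, J. G., \& White, H. (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. {\it Journal of Econometrics}, 29, 305--325.

\bibitem{mrs} Mammen, E., Rothe, C., \& Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. {\it Annals of Statistics}, 40, 1132--1170.

\bibitem{mrs2} Mammen, E., Rothe, C., \& Schienle, M. (2016). Semiparametric estimation with generated covariates. {\it Econometric Theory}, 32, 1140--1177.

\bibitem{maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In {\it Algorithmic Learning Theory}, 3--17. Springer. arXiv:1605.00251.

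\bibitem{my} M\"uller, H. G., \& Yao, F. (2008). Functional additive models. {\it Journal of the American Statistical Association}, 103, 1534--1544.

\bibitem{peng25} Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

\bibitem{peng26} Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem{ply} Peng, J., Li, Y., \& Yang, Y. (2025). On optimality of Mallows model averaging. {\it Journal of the American Statistical Association}. arXiv:2309.13239.

\bibitem{rs} Ramsay, J. O., \& Silverman, B. W. (2005). {\it Functional Data Analysis} (2nd ed.). New York: Springer.

\bibitem{speck} Speckman, P. (1988). Kernel smoothing in partial linear models. {\it Journal of the Royal Statistical Society: Series B}, 50, 413--436.

\bibitem{tsy} Tsybakov, A. B. (2003). Optimal rates of aggregation. In {\it Learning Theory and Kernel Machines}, 303--313. Springer.

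\bibitem{wzz} Wan, A. T. K., Zhang, X., \& Zou, G. (2010). Least squares model averaging by Mallows criterion. {\it Journal of Econometrics}, 156, 277--283.

\bibitem{wlz} Wong, R. K. W., Li, Y., \& Zhu, Z. (2019). Partially linear functional additive models for multivariate functional data. {\it Journal of the American Statistical Association}, 114, 406--418.

\bibitem{xz} Xu, W., \& Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

\bibitem{zhang21} Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. {\it Econometric Theory}, 37, 388--407.

\bibitem{zwz} Zhang, X., Wan, A. T. K., \& Zou, G. (2013). Model averaging by jackknife criterion in models with dependent data. {\it Journal of Econometrics}, 174, 82--94.

\bibitem{zw} Zhang, X., \& Wang, W. (2019). Optimal model averaging estimation for partially linear models. {\it Statistica Sinica}, 29, 693--718.

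\bibitem{zwzz} Zhu, R., Wan, A. T. K., Zhang, X., \& Zou, G. (2019). A Mallows-type model averaging estimator for the varying-coefficient partially linear model. {\it Journal of the American Statistical Association}, 114, 882--892.

\bibitem{zll} Zhuang, Y., Lv, J., \& Li, T. (2026). Spatially varying coefficient Mallows model averaging. arXiv:2603.13930.

\end{thebibliography}

\end{document}
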